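\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathsf d}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}

\title{Fully Coupled Nonlinear Mean-Field FBS$\Delta$Es with Scalar Innovations:\\
A Berry--Esseen Theorem and a Buffer-Adjustment Illustration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solvability theory of fully coupled mean-field forward--backward stochastic
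difference equations uses only two conditional moments of the innovations. This
paper determines how much the solution depends on the rest of their law in the
diffusive scaling. The coefficients are deterministic, Lipschitz in time and
space, coupled through first moments, and satisfy domination--monotonicity. The
innovations are scalar martingale differences with unit conditional variance and
a bounded conditional moment of some order $p>4$. With $N$ steps, the joint law
of the forward and backward states at each time is within $K\sqrt{\log N/N}$, in
quadratic Wasserstein distance, of that of the Brownian system, provided the
coefficients do not involve the mean of the martingale integrand. This rate is
optimal over the class. When that mean is involved, we prove the same bound with
one more factor $\log N$. The constant does not depend on the dimension. The
diffusion coefficient may be degenerate and may depend on the martingale
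integrand, and no differentiability, weak coupling or independence is assumed.
The main step shows that the Lipschitz decoupling field has a quadratic Taylor
remainder in the direction of the noise. A buffer-adjustment model with an
asymmetric shortage penalty illustrates the theorem.
\end{abstract}

\section{Introduction}
Monotonicity and continuation give unique solvability of fully coupled
forward--backward stochastic differential equations (FBSDEs) on arbitrary
horizons \cite{HuPeng,PengWu,Yong}. The domination--monotonicity form of the
method is due to Yu \cite{Yu}, and its mean-field version to Tian and Yu
\cite{TianYu}. Zheng, Meng and Tang \cite{ZMT} recently developed it for
nonlinear forward--backward stochastic difference equations (FBS$\Delta$Es) with
first-moment interactions. Their scalar innovations need only have conditional
mean zero and conditional variance one. They need not be independent, and the
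filtration need not have a martingale representation property.

This generality leaves a basic question open. For linear systems with
deterministic coefficients, the Riccati equations involve only those two moments.
The solution of a nonlinear system depends on the whole law of the innovations.
If that law is replaced by a binary scenario tree, as in the computation of
\cite{ZMT}, or by Brownian motion, how large is the error? An answer at the level
of the solvability theory has to work with Lipschitz coefficients and degenerate
noise, where no smooth solution of a partial differential equation is available.

Earlier rates for non-Gaussian steps use more structure. Briand, Delyon and
M\'emin \cite{BDM} proved a Donsker theorem for backward equations. Geiss, Labart
and Luoto \cite{GLL} obtained rates up to $N^{-1/4}$ for decoupled equations by
Skorokhod embedding. The closest antecedent is the theorem of Briand, Geiss,
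Geiss and Labart \cite{BGGL}. It gives the Wasserstein rate $N^{-1/2}$ for a
scalar Lipschitz backward equation whose forward process is Brownian motion,
approximated by a Rademacher walk. Tanaka \cite{Tanaka} obtains first order for
smooth backward equations when the third moments vanish. Delarue and Menozzi
\cite{DM} treat coupled systems with quantized steps, under uniform ellipticity
and with a diffusion coefficient independent of $Z$. For the sum of the
innovations itself, Wasserstein bounds of order $N^{-1/2}\log N$ appear in
\cite{Rollin,DMR,FKS}.

A parallel literature concerns Gaussian steps \cite{BZ,RSZ}. In particular,
X.~Zhang \cite{XZhang} recently obtained sharp strong rates for fully coupled
systems under a contraction condition. There the discrete and continuous
equations share one Brownian motion, so the law of the noise does not change.
Table~\ref{tab:scope} compares the closest results. To our knowledge, no rate for
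general innovations was available for degenerate, fully coupled Lipschitz
systems, even without mean-field terms.

\begin{table}[t]
\centering\small
\caption{Scope of the closest results.}\label{tab:scope}
\begin{tabular}{p{.1\textwidth}p{.18\textwidth}p{.18\textwidth}p{.18\textwidth}p{.21\textwidth}}
\hline
Feature & Briand et al.\ \cite{BGGL} & X.~Zhang \cite{XZhang} & Zheng et al.\ \cite{ZMT} & Present work\\
\hline
System & Scalar, decoupled & Fully coupled, contractive & Fully coupled, mean-field & Fully coupled, mean-field\\
Steps & Rademacher & Gaussian, vector & Scalar martingale differences & Scalar martingale differences, $p>4$\\
Claim & Wasserstein rate $N^{-1/2}$ & Strong order up to $1/2$ & Solvability and stability & Wasserstein rate $\varepsilon_N$ of \eqref{eq:rate}\\
\hline
\end{tabular}
\end{table}

For deterministic coefficients that are Lipschitz in time and space and satisfy
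domination--monotonicity, and for scalar innovations with a bounded conditional
moment of order $p>4$, we establish the following.
\begin{itemize}
\item[(N1)] The discrete solution is within $K\sqrt{\log N/N}$ of the Brownian
one in Wasserstein distance if the coefficients do not depend on $\E Z$. They may
depend on $Z$, $\E X$ and $\E Y$. The constant is independent of the dimension,
and the rate cannot be improved over this class.
\item[(N2)] With all the first-moment interactions of \cite{ZMT}, including
$\E Z$, the bound is $K\sqrt{\log^3N/N}$. The exponent $1/2$ is therefore optimal
in this class too.
\item[(N3)] The decoupling field has a quadratic Taylor remainder along the
diffusion vector, at every point and every interior time.
\end{itemize}
The same conclusions hold for decoupled Lipschitz systems without monotonicity.

The proof observes the Brownian solution at stopping times at which the Brownian
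increments nearly reproduce the innovations. This requires control of $Z$ over
arbitrary short stochastic intervals. We obtain it by comparing the solution with
a single binary step, which can be solved exactly because its two outcomes lie on
a line. The mean-field term creates a second difficulty: the means of $Z$ at a
random time and at a nearby deterministic time must agree to order $N^{-1/2}$, up
to logarithms, whereas path regularity gives only about $N^{-1/4}$. A change of
measure and a chaining argument close this gap.

Several tools are borrowed. The stability and continuation arguments follow
\cite{HuPeng,Yu,ZMT}, the quadratic form of Lemma~\ref{lem:q} is in the spirit of
Yong's bridges \cite{Yong}, and decoupling fields are used as in \cite{MWZZ}.
Deterministic time changes were used to prove time regularity of value functions
in \cite{BCQ}. The transformation of Brownian motion in Lemma~\ref{lem:weak} is
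classical \cite{Shepp}. Embedding proofs of quantitative central limit theorems
appear in \cite{HH,EMZ}, and lower bounds by a predictable choice of the step law
go back to Bolthausen \cite{Bolthausen}.

Section~\ref{sec:system} gives the hypotheses, Section~\ref{sec:results} the
results, and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:buffer} treats
the buffer model, and Section~\ref{sec:scope} lists the limitations. The lower
bound is proved in the appendix.

\section{System Formulation and Hypotheses}\label{sec:system}
Let $N\ge2$, $h=1/N$ and $t_k=kh$. The innovations $w_0,\dots,w_{N-1}$ are real
random variables, $\mathcal F_k=\sigma(w_0,\dots,w_k)$, and $\mathcal F_{-1}$ is
trivial. We write $\|\cdot\|_\kappa$ for the $L^\kappa(\PP)$ norm,
$\|\cdot\|=\|\cdot\|_2$, and $\mathcal W_r$ for the Wasserstein distance of order
$r$ between the laws of two random vectors. We also put
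\[
\jb x=1+|x|,\qquad \dd(t)=\min\{t,1-t\}.
\]

\begin{assumption}\label{ass:w}
There are $p>4$ and $M<\infty$ such that, almost surely for every $k$,
\[
\E[w_k\mid\mathcal F_{k-1}]=0,\qquad \E[w_k^2\mid\mathcal F_{k-1}]=1,\qquad
\E[|w_k|^p\mid\mathcal F_{k-1}]\le M .
\]
\end{assumption}

\subsection{The coupled recursion and its Brownian counterpart}
The unknowns $x_k,y_k\in\R^n$ are square integrable and
$\mathcal F_{k-1}$-measurable. Set
\begin{equation}\label{eq:proj}
\theta_k=(x_k,y'_{k+1},z'_{k+1}),\quad
y'_{k+1}=\E[y_{k+1}\mid\mathcal F_{k-1}],\quad
z'_{k+1}=h^{-1/2}\E[y_{k+1}w_k\mid\mathcal F_{k-1}].
\end{equation}
The mean-field FBS$\Delta$E is
\begin{equation}\label{eq:disc}
\begin{cases}
x_{k+1}=x_k+h\,b(t_k,\theta_k,\E\theta_k)+\sqrt h\,\sigma(t_k,\theta_k,\E\theta_k)w_k,\\
y_k=y'_{k+1}-h\,f(t_k,\theta_k,\E\theta_k),\\
x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N,\E x_N).
\end{cases}
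\end{equation}
Let $W$ be a scalar Brownian motion and $\Theta=(X,Y,Z)$. The continuous system,
posed for square-integrable processes adapted to the filtration of $W$, is
\begin{equation}\label{eq:cont}
\begin{cases}
dX_t=b(t,\Theta_t,\E\Theta_t)\,dt+\sigma(t,\Theta_t,\E\Theta_t)\,dW_t,\\
dY_t=f(t,\Theta_t,\E\Theta_t)\,dt+Z_t\,dW_t,\\
X_0=\Lambda(Y_0),\qquad Y_1=\Phi(X_1,\E X_1).
\end{cases}
\end{equation}
All coefficients take values in $\R^n$. We abbreviate
\[
\Gamma=(f,b,\sigma),\qquad V=(X,Y),\qquad F=(b,f),\qquad
v(t,\theta,m)=(\sigma(t,\theta,m),z),
\]
where $\theta=(x,y,z)$. Values along a solution are denoted $F_t$ and $v_t$, so
that $dV_t=F_t\,dt+v_t\,dW_t$.

\begin{assumption}\label{ass:lip}
The maps $\Lambda,\Phi,\Gamma$ are deterministic and $L$-Lipschitz jointly in all
their arguments, including time, with $L\ge1$. Their values at the origin have
norm at most $L$.
\end{assumption}

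A hat denotes the difference between two arguments, or between the corresponding
coefficient values. For example,
$\wh\Gamma=\Gamma(t,\Theta,\E\Theta)-\Gamma(t,\bar\Theta,\E\bar\Theta)$. Put
\[
Q_\Lambda=-\langle\wh\Lambda,\wh y\rangle,\qquad
Q_\Phi=\E\langle\wh\Phi,\wh X\rangle,\qquad
Q_\Gamma=-\E\langle\wh\Gamma,\wh\Theta\rangle .
\]

\begin{assumption}\label{ass:dm}
One of the following holds. The inequalities are required for all $t$, all
$y,\bar y\in\R^n$, and all square-integrable $\Theta,\bar\Theta$.

\emph{Case A.} $Q_\Lambda,Q_\Phi,Q_\Gamma\ge0$, \
$|\wh\Lambda|^2\le LQ_\Lambda$, \ and \
$\|\wh b\|^2+\|\wh\sigma\|^2\le L(\|\wh X\|^2+Q_\Gamma)$.

\emph{Case B.} $Q_\Lambda,Q_\Phi,Q_\Gamma\ge0$, \
$\|\wh\Phi\|^2\le LQ_\Phi$, \ and \
$\|\wh f\|^2\le L(\|\wh Y\|^2+\|\wh Z\|^2+Q_\Gamma)$.

\emph{Case C.} $\Lambda$ is constant, and $b,\sigma$ depend only on $(t,X,\E X)$.
\end{assumption}

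\begin{remark}[Relation to the matrix conditions]
System \eqref{eq:disc} is the system of \cite{ZMT} with running coefficients
$(-y+hf,\,x+hb,\,\sqrt h\,\sigma)$ and with $z$ rescaled by $\sqrt h$. Its
monotonicity pairing equals $-hQ_\Gamma$. Suppose $(\Lambda,\Phi,\Gamma(t,\cdot))$
satisfies the domination--monotonicity conditions of \cite{ZMT} in the first
orientation, with the active parameter independent of $t$. Eliminating the matrix
combinations between those inequalities and using Lipschitz continuity gives
Case A or B, after enlarging $L$. The second orientation is covered by
$(x,y)\mapsto(x,-y)$. A horizon $T$ reduces to the horizon $1$ by Brownian
scaling, which changes only $L$.
\end{remark}

Throughout, $K$ and $c$ are positive constants that depend only on $L,p,M$. A
subscript indicates a further dependence. No constant depends on $n$ or $N$.

\section{Main Results}\label{sec:results}
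\subsection{Principal approximation statement}
Define
\begin{equation}\label{eq:rate}
\varepsilon_N=
\begin{cases}
\sqrt{\log N/N}&\text{if $\Gamma$ does not depend on the mean of $z$},\\
\sqrt{\log^3 N/N}&\text{otherwise}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:w}--\ref{ass:dm}, systems \eqref{eq:disc} and
\eqref{eq:cont} are uniquely solvable, and
\begin{equation}\label{eq:main}
\max_{0\le k\le N}\mathcal W_2\bigl((x_k,y_k),(X_{t_k},Y_{t_k})\bigr)\le K\varepsilon_N .
\end{equation}
In particular $|y_0-Y_0|\le K\varepsilon_N$.

The process $Z$ has a version that is continuous on $(0,1)$; set $Z=0$ outside
this interval. For every $j\in\{1,\dots,N\}$, the innovations and $W$ can be
realized on one probability space, with random times $0=s_0\le\dots\le s_N=1$,
so that $s_j=t_j$, $\max_k\|s_k-t_k\|\le KN^{-1/2}$, and
\begin{equation}\label{eq:coupling}
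\max_{0\le k\le N}\|(x_k,y_k)-(X_{s_k},Y_{s_k})\|^2
+h\sum_{k=0}^{N-1}\|z'_{k+1}-Z_{s_k}\|^2\le K\varepsilon_N^2 .
\end{equation}
\end{theorem}

The first rate in \eqref{eq:rate} is already attained by the simplest systems in
the class. Thus full coupling and degeneracy do not worsen it.

\begin{proposition}\label{prop:lower}
Let $n=1$, $b=f=\Lambda=0$ and $\sigma=1$. For every sufficiently large $N$ there
are innovations satisfying Assumption~\ref{ass:w}, with $|w_k|\le2$ and two-point
conditional laws, and a nondecreasing $2$-Lipschitz function $\Phi=\Phi(x)$ with
$\Phi(0)=0$, such that $|y_0-Y_0|\ge c\sqrt{\log N/N}$. Here $c>0$ is absolute.
These systems belong to each of Cases A, B and C with $L=2$.
\end{proposition}

\subsection{A nonlinear mean-field example}
\begin{example}
Let $\Pi$ be the projection onto a closed convex subset of $\R^n$ containing $0$.
Let $S$ be a skew-symmetric matrix of operator norm at most one, and let
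$|\sigma_0|\le1$. With bars denoting the mean arguments, and with $\tanh$ and the
positive part applied coordinatewise, take $\Lambda=0$ and
\[
b=-\Pi(y)-\Pi(\bar y),\quad \sigma=\sigma_0-\Pi(z),\quad
f=-Sx-\tanh x-\tanh\bar x,\quad \Phi=Sx+x^++\bar x^+ .
\]
Since $|\Pi(a)-\Pi(a')|^2\le\langle\Pi(a)-\Pi(a'),a-a'\rangle$, we have
$\|\wh b\|^2+\|\wh\sigma\|^2\le2Q_\Gamma$, and Case A holds with an absolute
constant $L$. The system is in general nonsmooth and not of gradient type, and
its diffusion has rank at most one. Theorem~\ref{thm:main} gives the rate
$\sqrt{\log N/N}$, uniformly in $n$.
\end{example}

\subsection{Regularity along the noise direction}
Let $m_t=\E\Theta_t$ be the mean of the solution of \eqref{eq:cont}. The
\emph{frozen system} started at $(t,x)$ is the FBSDE on $[t,1]$ with initial state
$x$, coefficients $\Gamma(s,\cdot,m_s)$, and terminal map $\Phi(\cdot,\E X_1)$,
the means being those of \eqref{eq:cont}. Denote its solution by $\Theta^{t,x}$.
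The \emph{decoupling field} is $u(t,x)=Y_t^{t,x}$.

\begin{theorem}\label{thm:reg}
Under Assumptions~\ref{ass:lip} and~\ref{ass:dm}, $m$ has a version that is
continuous on $(0,1)$. There is a continuous map
$\zeta:(0,1)\times\R^n\to\R^n$ with $|\zeta(t,x)|\le K\jb x$ such that, for
$\sigma^*(t,x)=\sigma(t,(x,u(t,x),\zeta(t,x)),m_t)$,
\begin{equation}\label{eq:taylor}
\bigl|u(t,x+r\sigma^*(t,x))-u(t,x)-r\zeta(t,x)\bigr|\le\frac{K\jb x\,r^2}{\sqrt{\dd(t)}},
\qquad r\in\R .
\end{equation}
Every frozen solution satisfies $Z_s=\zeta(s,X_s)$ almost everywhere. With this
version, extended by zero outside $(0,1)$, the solution started at
$(t,x)\in(0,1)\times\R^n$ satisfies
\begin{align}
\E\int_t^\rho\bigl(|v_s-v_t|^2+|F_s-F_t|^2\bigr)ds
&\le\frac{K\jb x^2}{\dd(t)}\,\E(\rho-t)^2,\label{eq:stop}\\
\Bigl\|\sup_{t\le s\le(t+\delta)\wedge1}|v_s-v_t|\Bigr\|_\kappa
&\le K_\kappa\jb x\sqrt{\delta/\dd(t)}\label{eq:sup}
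\end{align}
for all stopping times $\rho\in[t,1]$, all $\delta>0$, and all $\kappa\ge2$.
\end{theorem}

Here and below, stopping times may also use randomness independent of $W$.

\subsection{Stability estimates}
We need a form of the stability estimate of \cite{ZMT} that is uniform in $N$ and
allows forward errors not proportional to $w_k$. Let $(\mathcal G_k)_{k=0}^N$ be a
filtration with $\mathcal G_0$ trivial, and write
$\E_k=\E[\,\cdot\mid\mathcal G_k]$. Suppose that $w_k$ is
$\mathcal G_{k+1}$-measurable, $\E_kw_k=0$ and $\E_kw_k^2=1$. For any adapted
square-integrable sequence $(x_k,y_k)$, define $\theta_k$ by \eqref{eq:proj} with
$\E_k$ as the conditional expectation. Its \emph{defects} are
\begin{align*}
\psi_k&=h^{-1}\E_k[(x_{k+1},y_{k+1})-(x_k,y_k)]-F(t_k,\theta_k,\E\theta_k),
&\xi&=x_0-\Lambda(y_0),\\
\gamma_k&=x_{k+1}-\E_kx_{k+1}-\sqrt h\,\sigma(t_k,\theta_k,\E\theta_k)w_k,
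&\eta&=y_N-\Phi(x_N,\E x_N).
\end{align*}
The sequence solves \eqref{eq:disc} in this filtration exactly when all defects
vanish. Assumptions~\ref{ass:lip} and~\ref{ass:dm} are in force in all the lemmas.

\begin{lemma}\label{lem:disc}
There is exactly one sequence with zero defects. Any two sequences satisfy
\[
\max_k\|(\wh x_k,\wh y_k)\|^2+h\sum_k\|\wh z'_{k+1}\|^2\le K\mathcal I,\qquad
\mathcal I=|\wh\xi|^2+\|\wh\eta\|^2+\Bigl(h\sum_k\|\wh\psi_k\|\Bigr)^2+\sum_k\|\wh\gamma_k\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:cont}
System \eqref{eq:cont} has a unique solution $\Theta$. Suppose that an adapted
square-integrable triple $\bar\Theta$ satisfies
\[
d\bar V_s=\bigl(F(s,\bar\Theta_s,\E\bar\Theta_s)+\psi_s\bigr)ds
+\bigl(v(s,\bar\Theta_s,\E\bar\Theta_s)+\gamma_s\bigr)dW_s,
\]
with initial and terminal defects $\xi$ and $\eta$. Then
\[
\sup_s\|\wh V_s\|^2+\int\|\wh Z_s\|^2ds
\le K\Bigl(|\xi|^2+\|\eta\|^2+\Bigl(\int\|\psi_s\|\,ds\Bigr)^2+\int\|\gamma_s\|^2ds\Bigr).
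\]
Both assertions also hold for the frozen systems. Moreover
$|u(t,x)|\le K\jb x$ and $u(t,\cdot)$ is $K$-Lipschitz. Its increments satisfy
$\langle\wh u,\wh x\rangle\ge0$ in Case A and
$|\wh u|^2\le K\langle\wh u,\wh x\rangle$ in Case B.
\end{lemma}

Uniqueness has the usual consequences. The law of a solution does not depend on
the choice of Brownian motion, and $\Theta=\Theta^{0,X_0}$. Conditionally on the
past at a stopping time $\rho$, a frozen solution continues as
$\Theta^{\rho,X_\rho}$. In particular $Y_s=u(s,X_s)$ almost surely for each $s$.

\section{Proofs and Coupling Construction}\label{sec:proofs}
\subsection{Proofs of the stability estimates}
\begin{proof}[Proof of Lemma~\ref{lem:disc}]
Put $\omega_k=\|\wh y_{k+1}-\wh y'_{k+1}\|$, so that
$\sqrt h\|\wh z'_{k+1}\|\le\omega_k$. Let
\[
S_x=\max_k\|\wh x_k\|^2,\qquad S_y=\max_k\|\wh y_k\|^2+\sum_k\omega_k^2,\qquad S=S_x+S_y .
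\]

\emph{Step 1: one-sided estimates.} Orthogonality of martingale increments gives
\begin{equation}\label{eq:fw}
\|\wh x_k\|^2\le K\Bigl(|\wh\Lambda|^2+\mathcal I
+h\sum_{i<k}(\|\wh b_i\|^2+\|\wh\sigma_i\|^2)\Bigr).
\end{equation}
Suppose that $\|\wh f_k\|\le K(\|\wh y'_{k+1}\|+\|\wh z'_{k+1}\|)+r_k$ for some
numbers $r_k\ge0$. By Cauchy--Schwarz,
\begin{align*}
\|\wh y_k\|&\le(1+Kh)\|\wh y'_{k+1}\|+K\sqrt h\,\omega_k+h(r_k+\|\wh\psi_k\|)\\
&\le(1+Kh)\bigl(\|\wh y_{k+1}\|^2-\tfrac12\omega_k^2\bigr)^{1/2}+h(r_k+\|\wh\psi_k\|).
\end{align*}
Hence $A_k=(\|\wh y_k\|^2+\frac12\sum_{i\ge k}\omega_i^2)^{1/2}$ satisfies
$A_k\le(1+Kh)A_{k+1}+h(r_k+\|\wh\psi_k\|)$, and
\begin{equation}\label{eq:bw}
S_y\le K\Bigl(\|\wh\Phi\|^2+\mathcal I+h\sum_kr_k^2\Bigr).
\end{equation}

\emph{Step 2: duality and absorption.} Writing $\psi=(\psi^x,\psi^y)$, we have
\begin{multline*}
\E\langle\wh x_{k+1},\wh y_{k+1}\rangle-\E\langle\wh x_k,\wh y_k\rangle\\
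=-hQ_{\Gamma,k}+h\E\langle\wh\psi^x_k,\wh y'_{k+1}\rangle+h\E\langle\wh\psi^y_k,\wh x_k\rangle
+\E\langle\wh\gamma_k,\wh y_{k+1}-\wh y'_{k+1}\rangle .
\end{multline*}
Summation gives $Q:=Q_\Lambda+Q_\Phi+h\sum_kQ_{\Gamma,k}\le K\sqrt{\mathcal IS}$.

By \eqref{eq:fw} and Gronwall's inequality, $S_x\le K(\mathcal I+Q)$ in Case A and
$S_x\le K\mathcal I$ in Case C. In both cases, \eqref{eq:bw} with
$r_k=K\|\wh x_k\|$ gives $S_y\le K(\mathcal I+S_x)$. In Case B, \eqref{eq:bw} with
$r_k=(LQ_{\Gamma,k})^{1/2}$ gives $S_y\le K(\mathcal I+Q)$, and \eqref{eq:fw}
gives $S_x\le K(\mathcal I+S_y)$. Thus always
$S\le K(\mathcal I+\sqrt{\mathcal IS})$, so $S\le K\mathcal I$.

\emph{Step 3: existence.} For $\lambda\in[0,1]$, the coefficients
$\lambda(\Lambda,\Phi,\Gamma)$ satisfy the assumptions with the same $L$. At
$\lambda=0$, any prescribed defects (with $\E_k\gamma_k=0$) are attained by direct
recursion. Suppose this holds at $\lambda$. Given a trial sequence, evaluate
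$\delta(F,\sqrt h\,\sigma w,\Lambda,\Phi)$ along it, add the result to the
prescribed $(\psi,\gamma,\xi,\eta)$, and solve at $\lambda$. By Step 2, this map
is $K\delta$-Lipschitz in the norm $\sqrt S$. For $\delta\le1/(2K)$ its fixed
point solves the problem at $\lambda+\delta$. Finitely many steps reach
$\lambda=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
First consider two triples whose defects $\gamma$ have zero backward component.
The It\^o isometry gives \eqref{eq:fw} with integrals in place of sums. If
$\|\wh f\|\le K(\|\wh Y\|+\|\wh Z\|)+r$, It\^o's formula gives
\[
\|\wh Y_t\|^2+\frac12\int_t^1\|\wh Z\|^2
\le\|\wh Y_1\|^2+K\int_t^1\|\wh Y\|^2+2\sup_s\|\wh Y_s\|\int(r+\|\wh\psi\|),
\]
and Gronwall's inequality yields \eqref{eq:bw}. It\^o's formula for
$\langle\wh X,\wh Y\rangle$ gives the duality bound. Steps 2 and 3 above now apply
unchanged. A backward component $\gamma^y$ is removed by replacing $\bar Z$ with
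$\bar Z+\gamma^y$. This changes the norms of the other defects by at most
$K\|\gamma^y_s\|$.

For the frozen systems, fix $m\in\R^{3n}$ and an event of probability $e$. Let
$\Theta=\theta$ on this event and $\Theta=(m-e\theta)/(1-e)$ off it. Define
$\bar\Theta$ from $\bar\theta$ in the same way. Both have mean $m$. The complement
of the event contributes $O(e^2)$ to each term in Assumption~\ref{ass:dm}.
Dividing by $e$ and letting $e\downarrow0$ shows that the inequalities hold
pointwise when the mean is frozen. The same applies to $\Phi$. The preceding proof
therefore covers the frozen systems.

Comparison with the zero triple gives $\int_0^1|m_s|^2ds\le K$ and then
$|u(t,x)|\le K\jb x$. Comparison of two initial states gives the Lipschitz bound.
For these two solutions, duality reads
$\langle\wh u,\wh x\rangle=Q_\Phi+\int Q_\Gamma$. Together with \eqref{eq:bw},
this proves the last assertion.
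\end{proof}

\subsection{Transversality and regularity in time}
Consider the following subsets of $\R^{2n}$:
\[
G_t=\{(x,u(t,x)):x\in\R^n\},\qquad
\Sigma_{t,x}=\{v(t,(x,u(t,x),z),m_t):z\in\R^n\}.
\]
The state $V_t$ lies on $G_t$, and its diffusion vector lies on $\Sigma_{t,X_t}$.

\begin{lemma}\label{lem:q}
There is a quadratic form $q(x,y)=\iota\langle x,y\rangle+\alpha|x|^2-\beta|y|^2$,
with $\iota\in\{0,1\}$ and $c\le\alpha,\beta\le K$, such that
\begin{equation}\label{eq:q}
q(a)\ge c|a|^2\ \text{ for }a\in G_t-G_t,\qquad
q(a)\le-c|a|^2\ \text{ for }a\in\Sigma_{t,x}-\Sigma_{t,x}.
\end{equation}
Almost everywhere, $|m_s|\le K$, and every frozen solution satisfies
$|v_s|+|F_s|\le K\jb{X_s}$.
\end{lemma}

\begin{proof}
Let $K_0$ be the constant in the assertions on $u$ in Lemma~\ref{lem:cont}. In
Cases A and C take $\alpha=1/L$ and $\beta=\alpha/(2K_0^2)$. In Case B take
$\beta=1/K_0$ and $\alpha=\beta/(4L^2)$. Take $\iota=0$ in Case C and $\iota=1$
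otherwise. The first inequality in \eqref{eq:q} follows from Lemma~\ref{lem:cont}.

If two random triples differ only in $Z$, then
$Q_\Gamma=-\E\langle\wh\sigma,\wh Z\rangle$ and
$\|\wh\sigma\|^2\le2L^2\|\wh Z\|^2$. In each case we obtain
\begin{equation}\label{eq:qlift}
\E q(\wh v)\le-\tfrac\beta2\|\wh Z\|^2\le-c\|\wh v\|^2 .
\end{equation}
The pointwise version with frozen mean is the second inequality in \eqref{eq:q}.

Next we show that $q(v_s)\ge0$ almost everywhere along a frozen solution. For
$r<s$, the conditional law of $V_s$ given $\mathcal F_r^W$ is carried by $G_s$.
Applying \eqref{eq:q} to two conditionally independent copies gives
\[
\E\bigl[q(V_s-\E[V_s\mid\mathcal F_r^W])\mid\mathcal F_r^W\bigr]\ge0 .
\]
Sum this over a partition of $[r,s]$ and let the mesh tend to zero. The drift does
not contribute in the limit. Hence $\E[1_A\int_r^sq(v)]\ge0$ for all
$A\in\mathcal F_r^W$, which proves the claim.

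For the solution of \eqref{eq:cont}, let $v^0=v(s,(V_s,0),(\E V_s,0))$, so that
$\|v^0\|\le K$. By \eqref{eq:qlift},
\begin{equation}\label{eq:qbound}
0\le\E q(v_s)\le-c\|v_s-v^0\|^2+K\|v^0\|\bigl(\|v_s-v^0\|+\|v^0\|\bigr).
\end{equation}
Thus $\|v_s\|\le K$ and $|m_s|\le K$. The same computation, made pointwise with
$v^0=v(s,(V_s,0),m_s)$, bounds $v_s$ along any frozen solution. The bound on $F_s$
follows.
\end{proof}

By this growth bound, the solution started at $(t,x)$ satisfies
$\|\sup_s\jb{X_s}\|_\kappa\le K_\kappa\jb x$ for all $\kappa\ge2$. Let
$\rho=t+\tau\le1$ be a stopping time and
$V^\circ=\sup_{t\le s\le\rho}|V_s-V_t|$. The Burkholder--Davis--Gundy (BDG) and
Gronwall inequalities give $\E(V^\circ)^4\le K\jb x^4\E\tau^2$. By
Cauchy--Schwarz and $\tau\le1$,
\begin{equation}\label{eq:mom}
\E\Bigl[\tau(V^\circ)^2+\tau^2\sup_{s\le\rho}\jb{X_s}^2\Bigr]\le K\jb x^2\|\tau\|^2,\qquad
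\E\Bigl[\tau\sup_{s\le\rho}\jb{X_s}^2\Bigr]\le K\jb x^2\|\tau\| .
\end{equation}

\begin{lemma}\label{lem:time}
The mean $m$ has a bounded version that is locally absolutely continuous on
$(0,1)$, with $\int_{\{\dd\ge\delta\}}|\dot m_s|^2ds\le K/\delta$ for all
$\delta>0$. For $t\in(0,1)$ and $s\in(0,1]$,
\[
|m_s-m_t|^2\le\frac{K|s-t|}{\dd(t)},\qquad
|u(s,x)-u(t,x)|\le\frac{K\jb x\,|s-t|}{\sqrt{\dd(t)}} .
\]
\end{lemma}

\begin{proof}
Let $\phi$ be a piecewise $C^1$ increasing bijection of $[0,1]$ with
$\frac12\le\phi'\le2$. Then $dW^\phi_s=\phi'(s)^{-1/2}dW_{\phi(s)}$ defines a
Brownian motion, which generates the time-changed filtration, and
\[
dV_\phi=\phi'F_\phi\,ds+\sqrt{\phi'}\,v_\phi\,dW^\phi .
\]
By Lemma~\ref{lem:q}, $\Theta_\phi$ solves \eqref{eq:cont}, driven by $W^\phi$,
with running defects of norm at most $K(|\phi'(s)-1|+|\phi(s)-s|)$. The exact
solution driven by $W^\phi$ has mean $m$. Lemma~\ref{lem:cont} therefore gives
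\begin{equation}\label{eq:inner}
\int_0^1|m_{\phi(s)}-m_s|^2ds\le K\int_0^1|\phi'(s)-1|^2ds .
\end{equation}
For $\delta\le\frac12$ and $|e|\le\delta/2$, let $\phi(s)=s+e$ on
$[\delta,1-\delta]$, with $\phi$ affine on the two remaining intervals. The right
side is then at most $Ke^2/\delta$. This bound on difference quotients proves the
assertion on $\dot m$. The bound on $m_s-m_t$ follows by Cauchy--Schwarz if
$|s-t|\le\dd(t)/2$, and by boundedness otherwise.

Use the same $\phi$ with $\delta=\dd(t)$. The process $\Theta^{t+e,x}_\phi$ solves
the frozen system started at $(t,x)$, with defects of norm at most
$K(\jb x|\phi'-1|+|e|+|m_\phi-m|)$. Lemma~\ref{lem:cont} and \eqref{eq:inner} give
the bound on $u$ for $|s-t|\le\dd(t)/2$. Integrating
$|\partial_tu|\le K\jb x\dd^{-1/2}$ gives
$|u(s,x)-u(t,x)|\le K\jb x|s-t|^{1/2}$ on $(0,1)$. This also holds for $s=1$, by
the backward equation and the growth bound. It implies the stated estimate when
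$|s-t|>\dd(t)/2$.
\end{proof}

In particular $u$ is continuous on $(0,1]\times\R^n$. Almost surely, therefore,
$V_s\in G_s$ for all $s>0$ simultaneously.

\subsection{Comparison with a binary step}
The next lemma shows that any line which stays close to $G_t$, and whose direction
belongs to $\Sigma_{t,x}$, is close to the solution.

\begin{lemma}\label{lem:line}
Consider the solution started at $(t,x)\in(0,1)\times\R^n$. Let $y\in\R^n$ and
$a\in\Sigma_{t,x}$, and let $\rho\in[t,1]$ be a stopping time. Put
$P=(x,y)+(W_\rho-W_t)a$. Then
\[
|y-u(t,x)|^2+\E\int_t^\rho|v_s-a|^2ds
\le K\,\E\dist(P,G_t)^2+\frac{K\jb x^2}{\dd(t)}\E(\rho-t)^2 .
\]
\end{lemma}

\begin{proof}
Let $P'=V_t+\int_t^\rho v_s\,dW_s=V_\rho-\int_t^\rho F_s\,ds$. By
Lemma~\ref{lem:time},
\[
\dist(P',G_t)\le\frac{K(\rho-t)}{\sqrt{\dd(t)}}\sup_{s\le\rho}\jb{X_s},\qquad
\dist(v_s,\Sigma_{t,x})^2\le K|V_s-V_t|^2+\frac{K(s-t)}{\dd(t)} .
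\]
By \eqref{eq:mom}, both $\E\dist(P',G_t)^2$ and
$\E\int_t^\rho\dist(v_s,\Sigma_{t,x})^2ds$ are bounded by the last term in the
statement. The It\^o isometry gives
\[
\E q(P'-P)=-\beta|u(t,x)-y|^2+\E\int_t^\rho q(v_s-a)\,ds .
\]
By \eqref{eq:q} and Young's inequality,
\begin{align*}
q(P'-P)&\ge-K\dist(P',G_t)^2-K\dist(P,G_t)^2,\\
q(v_s-a)&\le-c|v_s-a|^2+K\dist(v_s,\Sigma_{t,x})^2 .
\end{align*}
Substitution proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Fix $(t,x)$, and write $\dd=\dd(t)$ and $\sigma(z)=\sigma(t,(x,u(t,x),z),m_t)$.

\emph{Step 1: an exact binary step.} For $r>0$, define the continuous map
\[
T(z)=\frac{u(t,x+r\sigma(z))-u(t,x-r\sigma(z))}{2r}.
\]
The function $\lambda\mapsto q(\sigma(z),\lambda T(z))$ is concave. It is
nonnegative at $\lambda=0$, and also at $\lambda=1$ by \eqref{eq:q}. Thus
$z=\lambda T(z)$ with $\lambda\in[0,1]$ implies $q(\sigma(z),z)\ge0$. As in
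\eqref{eq:qbound}, this gives $|(\sigma(z),z)|\le K\jb x$. By the Leray--Schauder
theorem, $T$ has a fixed point $z_r$. Put $a_r=(\sigma(z_r),z_r)$, and let $y_r$
be the average of the two values $u(t,x\pm r\sigma(z_r))$. Then
\[
(x,y_r)\pm ra_r\in G_t,\qquad a_r\in\Sigma_{t,x},\qquad|a_r|\le K\jb x .
\]

\emph{Step 2: convergence of the chords.} Let $r^2\le\dd$. Let $\rho_r$ be the
first time $s\ge t$ with $|W_s-W_t|=r$, truncated at $1$. Then
$\E(\rho_r-t)^2\le Kr^4$ and $\E(\rho_r-t)\ge cr^2$. Truncation has probability at
most $r^2/\dd$. Apply Lemma~\ref{lem:line} to $y_r,a_r,\rho_r$. The point $P$ lies
on $G_t$ unless truncation occurs, and it is always within $Kr\jb x$ of $G_t$.
Hence
\[
|y_r-u(t,x)|^2+\E\int_t^{\rho_r}|v_s-a_r|^2ds\le K\jb x^2r^4/\dd .
\]
For $r'\in[r/2,r]$ we have $\rho_{r'}\le\rho_r$. Comparing the two estimates on
$[t,\rho_{r'}]$ gives $|a_r-a_{r'}|\le K\jb xr/\sqrt\dd$. Thus, as $r\downarrow0$,
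$a_r$ converges to a point $v^*(t,x)=(\sigma^*(t,x),\zeta(t,x))$ of
$\Sigma_{t,x}$, with $|a_r-v^*|\le K\jb xr/\sqrt\dd$. It follows that
\begin{equation}\label{eq:dist}
\dist\bigl((x,u(t,x))+rv^*(t,x),G_t\bigr)\le K\jb xr^2/\sqrt\dd
\end{equation}
for $r^2\le\dd$ and either sign of $r$. For $r^2>\dd$ this is immediate from
$|v^*|\le K\jb x$. Since $u(t,\cdot)$ is Lipschitz, \eqref{eq:taylor} follows.

Now apply Lemma~\ref{lem:line} with $y=u(t,x)$ and $a=v^*(t,x)$. By
\eqref{eq:dist} and $\E|W_\rho-W_t|^4\le K\E(\rho-t)^2$, every stopping time
$\rho\in[t,1]$ satisfies
\begin{equation}\label{eq:stop0}
\E\int_t^\rho|v_s-v^*(t,x)|^2ds\le K\jb x^2\,\E(\rho-t)^2/\dd .
\end{equation}

\emph{Step 3: a pointwise inequality.} Let $|s-t|\le\dd/2$ and $x'\in\R^n$. Put
$P=(x,u(t,x))$, $P'=(x',u(s,x'))$, $a=v^*(t,x)$ and $a'=v^*(s,x')$. We claim that,
for all $r>0$ and $w\in\R$,
\begin{multline}\label{eq:point}
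|a'-a|\le\frac Kr\Bigl(|P'-P-wa|+(\jb x+\jb{x'})\frac{r^2+w^2+|s-t|}{\sqrt\dd}\Bigr)\\
+K|P'-P|+K\sqrt{|s-t|/\dd}.
\end{multline}
If $g\in G_t-G_t$ and $g'\in r(\Sigma_{t,x}-\Sigma_{t,x})$, then
\[
c(|g|^2+|g'|^2)\le q(g)-q(g')\le K|g-g'|(|g|+|g'|),
\]
so $|g'|\le K|g-g'|$. By \eqref{eq:dist} and Lemma~\ref{lem:time}, the points
$P'+ra'$ and $P+(w+r)a$ are within
$K(\jb x+\jb{x'})(r^2+w^2+|s-t|)/\sqrt\dd$ of $G_t$. Their difference is
$(P'-P-wa)+r(a'-a)$. Let $g$ be the difference of nearest points of $G_t$. Let
$g'=r(a''-a)$, where $a''$ is a point of $\Sigma_{t,x}$ nearest to $a'$. Since
$|a''-a'|$ is bounded by the last two terms of \eqref{eq:point}, the claim follows.

Take $w=0$ in \eqref{eq:point}, let $(s,x')\to(t,x)$, and then let $r\downarrow0$.
This shows that $v^*$ is continuous.

\emph{Step 4: estimates along solutions.} Along any frozen solution, apply
\eqref{eq:stop0} conditionally at a time $s\in(0,1)$, with $\rho=s+\delta$. Divide
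by $\delta$ and let $\delta\downarrow0$. Lebesgue differentiation gives
$v_s=v^*(s,X_s)$ almost everywhere. For this version, \eqref{eq:stop} follows from
\eqref{eq:stop0}, \eqref{eq:mom} and
\[
|F_s-F_t|\le K\bigl(|V_s-V_t|+|v_s-v_t|+\sqrt{(s-t)/\dd}\bigr).
\]

If $\delta>\dd/2$, \eqref{eq:sup} follows from the growth bound. Otherwise let
$\omega<\infty$ denote its left side. By BDG,
\[
\Bigl\|\sup_{t\le s\le t+\delta}|V_s-V_t-(W_s-W_t)v_t|\Bigr\|_\kappa
\le K_\kappa(\sqrt\delta\,\omega+\delta\jb x).
\]
Use \eqref{eq:point} with $x'=X_s$, $w=W_s-W_t$ and $r=A\sqrt\delta$, where
$A\ge1$. This gives $\omega\le K_\kappa\omega/A+K_\kappa A\jb x\sqrt{\delta/\dd}$.
A large fixed $A$ absorbs the first term.
\end{proof}

\subsection{Regularity of conditional means}
The following lemma is needed only for the dependence on $\E Z$. It shows that
the mean of $Z$ is smoother than its paths.

\begin{lemma}\label{lem:weak}
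Let $t\in(0,1)$ and $0<\ell\le\dd(t)/4$. The function $g(r)=\E Z^{t,x}_{t+r}$ is
absolutely continuous on $[\ell,2\ell]$, and
$\int_\ell^{2\ell}|\dot g(r)|^2dr\le K\jb x^2/\dd(t)$.
\end{lemma}

\begin{proof}
We insert an extra time $e$ into $J=[t,t+\ell]$. A change of measure removes its
effect on the Brownian motion, and a shift along $v_t$ corrects the solution.

\emph{Step 1: the time change.} Write $\dd=\dd(t)$. Fix a smooth nondecreasing
$\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
$0<e\le c\ell$ with $c$ small. Put $\phi(s)=s+e\chi((s-t)/\ell)$ on $[t,t+\dd/2]$,
and continue $\phi$ affinely to $\phi(1)=1$. Then
\begin{equation}\label{eq:phi}
\int_t^1|m_\phi-m|^2ds+\int_{t+\ell}^1|\phi'-1|^2ds\le Ke^2/\dd .
\end{equation}
For the first integral, use the bound on $\dot m$ on $[t,t+\dd/2]$. On
$[t+\dd/2,1]$, use \eqref{eq:inner} for the two-piece affine bijection that agrees
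with $\phi$ there.

\emph{Step 2: the change of measure.} Let $B_s=W_{\phi(s)}-W_t$. Define
$\wt W=B/\sqrt{\phi'}$ on $J$, and $d\wt W=dW^\phi$ after $J$. On $J$,
\[
d\wt W=dW^\phi-\vartheta\wt W\,ds,\qquad
\vartheta=\frac{\phi''}{2\phi'},\qquad|\vartheta|\le\frac{Ke}{\ell^2}.
\]
Let $R$ be the stochastic exponential of $\int_J\vartheta\wt W\,dW^\phi$. The
quadratic variation $\Xi$ of this integral is at most
$K(e/\ell)^2\sup_JB^2/\ell$, and $\sup_J|B|/\sqrt\ell$ has Gaussian tails. For
small $c$, Novikov's criterion gives $\E R=1$, and
$\E R^2\le(\E\exp(6\Xi))^{1/2}\le1+K(e/\ell)^2$. Thus $\|R-1\|\le Ke/\ell$. Under
$\wt\PP=R\,\PP$, the process $\wt W$ is a Brownian motion, and it generates the
same filtration as $B$. Norms in $L^2(\wt\PP)$ are at most $K$ times norms in
$L^4(\PP)$.

\emph{Step 3: the corrected solution.} Let $\bar Z=Z_\phi$. Let
$\bar V=V_\phi+(\wt W-B)v_t$ on $J$, and $\bar V=V_\phi$ after $J$. The correction
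vanishes at both ends of $J$, so $\bar V$ is continuous and has no boundary
defects. On $J$,
\[
d\bar V=\phi'F_\phi\,ds+v_\phi\,d\wt W
+(v_\phi-v_t)\bigl[(\sqrt{\phi'}-1)\,d\wt W+\sqrt{\phi'}\,\vartheta\wt W\,ds\bigr].
\]
On $J$ we also have $|\phi'-1|\le Ke/\ell$, $\|\wt W\|_8\le K\sqrt\ell$ and
$\|\wt W-B\|_8\le Ke/\sqrt\ell$. By \eqref{eq:sup},
$\|v_\phi-v_t\|_8\le K\jb x\sqrt{\ell/\dd}$. Hence the defects of
$(\bar V,\bar Z)$ in the frozen system driven by $\wt W$ satisfy, on $J$,
\[
\|\psi_s\|_{L^2(\wt\PP)}\le\frac{K\jb xe}{\ell\sqrt\dd}+K|m_{\phi(s)}-m_s|,\qquad
\|\gamma_s\|_{L^2(\wt\PP)}\le\frac{K\jb xe}{\sqrt{\ell\dd}}+K|m_{\phi(s)}-m_s| .
\]
After $J$, both norms are at most $K(\jb x|\phi'-1|+e+|m_\phi-m|)$. Under
$\wt\PP$, the integrand of the exact solution has mean $g$. Lemma~\ref{lem:cont}
and \eqref{eq:phi} give
\[
\int_\ell^{2\ell}\bigl|\E[RZ_{t+r+e}]-g(r)\bigr|^2dr\le K\jb x^2e^2/\dd .
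\]
Since $Z_t$ is deterministic, \eqref{eq:sup} also gives, for $r\in[\ell,2\ell]$,
\[
\bigl|\E[RZ_{t+r+e}]-g(r+e)\bigr|=\bigl|\E[(R-1)(Z_{t+r+e}-Z_t)]\bigr|
\le K\jb xe/\sqrt{\ell\dd}.
\]
Thus $\int_\ell^{2\ell}|g(r+e)-g(r)|^2dr\le K\jb x^2e^2/\dd$ for all small $e$. As
$g$ is continuous, the lemma follows.
\end{proof}

\subsection{An embedding with prescribed end times}
We use Skorokhod's embedding in the following form \cite[Appendix I]{HH}. A
centered law $\mu$ on $\R$ is the law of a Brownian motion at its exit time $\tau$
from an independent random interval, which can be chosen measurably in $\mu$.
Moreover $\E\tau=\int x^2d\mu$ and $\E\tau^{p/2}\le K_p\int|x|^pd\mu$. Put
$\bar p=p/2>2$.

Fix $j\in\{1,\dots,N\}$. Split the steps into the blocks $0\le k<j$ and
$j\le k<N$. Let $\bar k\in\{j,N\}$ be the end of the block containing $k$, and let
$\nu_k=\bar k-k$. Each step is rescaled by the time remaining in its block. Start
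from $s_0=0$. Given $s_k$ and $w_0,\dots,w_{k-1}$, put
\[
a_k=\frac{t_{\bar k}-s_k}{h\nu_k}.
\]
Let $B^k$ be a Brownian motion that equals
$(W_{s_k+a_khr}-W_{s_k})/\sqrt{a_kh}$ for $r\le\nu_k$ and is continued with fresh
independent randomness. If $a_k=0$, take all of $B^k$ fresh. Embed in $B^k$ the
prescribed conditional law of $w_k$ given $w_0,\dots,w_{k-1}$, and call the exit
time $\tau_k$. Set
\[
w_k=B^k_{\tau_k},\qquad s_{k+1}=s_k+a_kh\tau_k',\qquad
\tau'_k=\begin{cases}\tau_k\wedge\nu_k,&\nu_k\ge2,\\1,&\nu_k=1.\end{cases}
\]
Then $s_j=t_j$ and $s_N=1$. Each $s_k$ is a stopping time for the filtration of $W$
enlarged at time zero by the auxiliary randomness.

Let $\mathcal G_k$ be generated by $s_k$, the path of $W$ up to $s_k$, and the
auxiliary randomness of the steps before $k$. Given $\mathcal G_k$, the process
$B^k$ is a Brownian motion, and $w_k$ has its prescribed conditional law. The
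solution of \eqref{eq:disc} built from these innovations therefore has zero
defects in the filtration $(\mathcal G_k)$. Write $D_k=s_k-t_k$.

\begin{lemma}\label{lem:clock}
Under Assumption~\ref{ass:w}, for all $\kappa\ge2$ and $i\le k$,
\[
\|a_k\|_\kappa\le K_\kappa,\qquad\|a_k-1\|_{\bar p}\le K\nu_k^{-1/2},\qquad
\|D_k-D_i\|_{\bar p}\le Kh\sqrt{k-i}.
\]
In particular $\|D_k\|_{\bar p}\le K\sqrt{h\,\dd(t_k)}$.
\end{lemma}

\begin{proof}
At the start of a block $a_k=1$. Inside the block,
\[
a_{k+1}=a_k(1+e_k)^+,\qquad e_k=\frac{1-\tau_k}{\nu_k-1}\le1,\qquad
\E_ke_k=0,\qquad\E_k|e_k|^{\bar p}\le K\nu_k^{-\bar p}.
\]
For $e\le1$ we have $((1+e)^+)^\kappa\le1+\kappa e+K_\kappa e^2$. Hence
$\E a_{k+1}^\kappa\le(1+K_\kappa\nu_k^{-2})\E a_k^\kappa$, which gives the first
bound.

Next, $a_k$ is the positive part of the martingale that starts at $1$ and has
increments $a_ke_k$. For $i\le k$ in one block, Burkholder's inequality gives
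\[
\|a_k-a_i\|_{\bar p}^2\le K\sum_{l=i}^{k-1}\nu_l^{-2}
\le K\min\{\nu_k^{-1},(k-i)\nu_k^{-2}\}.
\]
This contains the second bound. Since $D_k=h\nu_k(1-a_k)$,
\[
D_k-D_i=h\nu_k(a_i-a_k)+h(k-i)(a_i-1).
\]
As $k-i\le\nu_i$, the third bound follows within a block. It also holds at
$k=\bar i$, where $D_k=0$ and the first term is absent. The triangle inequality
covers indices in different blocks. Finally, use $D_0=D_N=0$.
\end{proof}

Write $m^z_t=\E Z_t$, and define
\[
\mathcal E=h\sum_{k=0}^{N-1}\Bigl(\|m^z_{s_k}-m^z_{t_k}\|^2+|\E Z_{s_k}-\E Z_{t_k}|^2\Bigr).
\]
Note that $m^z_{s_k}$ is random and differs from $\E Z_{s_k}$.

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{ass:w}, $\mathcal E\le Kh\log^3N$.
\end{lemma}

\begin{proof}
Each summand is bounded, so the indices with $\dd(t_k)<64h$ contribute at most
$Kh$. The others fall into at most $K\log N$ sets
\[
\mathcal K=\{k:\delta\le\dd(t_k)<2\delta\},\qquad\delta=2^{l^*+6}h,\quad l^*=0,1,\dots
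\]
We show that each set contributes at most $Kh\log^2N$.

\emph{Step 1: the first term.} Let $\mathcal M$ be the Hardy--Littlewood maximal
function of $|\dot m|1_{\{\dd\ge\delta/2\}}$. By Lemma~\ref{lem:time},
$\int\mathcal M^2\le K/\delta$. If $k\in\mathcal K$ and $|D_k|\le\delta/4$, then
\[
|m_{s_k}-m_{t_k}|\le2(|D_k|+h)\inf_{[t_k,t_{k+1}]}\mathcal M .
\]
The event $|D_k|>\delta/4$ has probability at most $Kh/\delta$. Since
$\|D_k\|^2\le Kh\delta$, we get
$h\sum_{\mathcal K}\|m_{s_k}-m_{t_k}\|^2\le Kh$.

\emph{Step 2: a chain from $s_k$ to $t_k$.} For $k\in\mathcal K$ and
$0\le l\le l^*$, put
\[
\ell_l=2^lh,\qquad i_l=2^l(\lfloor k/2^l\rfloor-1),\qquad
\rho_l=t_k+D_{i_l}=s_{i_l}+t_k-t_{i_l}.
\]
Then $\ell_l\le t_k-t_{i_l}<2\ell_l\le\delta/32$. Also put $\rho_{l^*+1}=t_k$. We
claim that
\begin{equation}\label{eq:crude}
\|Z_{s_k}-Z_{\rho_0}\|\le K\sqrt{h/\delta},\qquad
\|Z_{\rho_l}-Z_{\rho_{l+1}}\|\le K\sqrt{\ell_l/\delta}.
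\end{equation}
To see this, let $i=i_l$ and $\ell=\ell_l$. Let $\rho\ge s_i$ be any random time
with $\|\rho-s_i\|_{\bar p}\le K\ell$. Then
\[
|Z_\rho-Z_{s_i}|\le2H\Bigl(1+\frac{\rho-s_i}{\ell}\Bigr),\qquad
H=\sum_{a=0}^\infty2^{-a}\sup_{0\le r\le2^a\ell}|Z_{s_i+r}-Z_{s_i}| .
\]
By \eqref{eq:sup}, applied conditionally,
$\|H1_{\{\dd(s_i)\ge\delta/4\}}\|_\kappa\le K_\kappa\sqrt{\ell/\delta}$. On
$\{\dd(s_i)<\delta/4\}$ we have $|D_i|\ge\delta/4$, and so
$|Z_\rho-Z_{s_i}|\le K\sup_s\jb{X_s}|D_i|/\delta$. H\"older's inequality, with
$\bar p>2$, gives $\|Z_\rho-Z_{s_i}\|\le K\sqrt{\ell/\delta}$. Apply this to
$s_k,\rho_0$ with $i=i_0$, and to $\rho_l,\rho_{l+1}$ with $i=i_{l+1}$. This proves
\eqref{eq:crude} for $l<l^*$. For $l=l^*$ it follows from the growth bound, since
$\ell_{l^*}=\delta/64$.

\emph{Step 3: one link of the chain.} Fix $l$, and write $\ell=\ell_l$, $i=i_l$ and
$e=\rho_l-\rho_{l+1}$. Both $i$ and $e$ depend on $k$ only through
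$\lfloor k/2^l\rfloor$. Group $\mathcal K$ by this value. There are at most
$K\delta/\ell$ groups. The variable $e$ is $\mathcal G_i$-measurable, and
$\|e\|\le K\sqrt{h\ell}$ by Lemma~\ref{lem:clock}. The event
\[
A=\{|e|\le\ell/2,\ \dd(s_i)\ge\delta/4\}\in\mathcal G_i
\]
satisfies $\PP(A^c)\le Kh/\ell$. By \eqref{eq:crude},
\[
\bigl|\E[1_{A^c}(Z_{\rho_l}-Z_{\rho_{l+1}})]\bigr|\le K\sqrt{h/\delta}.
\]
On $A$, let $g$ be the function of Lemma~\ref{lem:weak} for the starting point
$(s_i,X_{s_i})$, and let $r_k=t_k-t_i\in[\ell,2\ell)$. Then
$\E_i[Z_{\rho_l}-Z_{\rho_{l+1}}]=g(r_k)-g(r_k-e)$. The points $r_k$ in one group
are $h$ apart. Cauchy--Schwarz and Lemma~\ref{lem:weak}, used at the scales
$\ell/2$, $\ell$ and $2\ell$, give
\[
h\sum_{k\in\text{group}}|g(r_k)-g(r_k-e)|^2\le(|e|+h)^2\int_{\ell/2}^{4\ell}|\dot g|^2
\le\frac{K\jb{X_{s_i}}^2(|e|+h)^2}{\delta}.
\]
By Minkowski's inequality,
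\[
h\sum_{k\in\text{group}}\bigl|\E[1_A(Z_{\rho_l}-Z_{\rho_{l+1}})]\bigr|^2
\le\frac K\delta\bigl(\E[\jb{X_{s_i}}(|e|+h)]\bigr)^2\le\frac{Kh\ell}{\delta}.
\]
Summing over the groups, we obtain
$h\sum_{\mathcal K}|\E Z_{\rho_l}-\E Z_{\rho_{l+1}}|^2\le Kh$. By \eqref{eq:crude},
the link from $s_k$ to $\rho_0$ obeys the same bound. There are at most $K\log N$
links, so the triangle inequality gives
$h\sum_{\mathcal K}|\E Z_{s_k}-\E Z_{t_k}|^2\le Kh\log^2N$.
\end{proof}

\subsection{Completion of the principal theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solvability is contained in Lemmas~\ref{lem:disc} and~\ref{lem:cont}, and the
version of $Z$ is given by Theorem~\ref{thm:reg}. We estimate the defects of the
sequence $(V_{s_k})_k$ in the filtration $(\mathcal G_k)$. Its boundary defects
vanish because $s_0=0$ and $s_N=1$.

\emph{Step 1: the size of a one-step error.} Put
\[
\mu_k=\min\{1,\sqrt{h/\dd(s_k)}\},\qquad
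\mathcal R_k=\jb{X_{s_k}}(1+a_k)^2\bigl(|a_k-1|+\nu_k^{-1/2}+\mu_k\bigr),
\]
with $\mu_k=1$ if $\dd(s_k)=0$. For $0<k<N$,
$\mu_k\le K\sqrt{h/\dd(t_k)}+K|D_k|/\dd(t_k)$. The first two factors of
$\mathcal R_k$ have bounded moments of every order. H\"older's inequality and
Lemma~\ref{lem:clock} give
\begin{equation}\label{eq:R}
h\sum_k\|\mathcal R_k\|^2
\le Kh\Bigl(1+\sum_{0<k<N}\Bigl(\frac1{\nu_k}+\frac h{\dd(t_k)}\Bigr)\Bigr)\le Kh\log N .
\end{equation}

\emph{Step 2: consistency.} Let $\Delta$ denote increments over $[s_k,s_{k+1}]$. We
have $\Delta W=\sqrt{a_kh}\,B^k_{\tau'_k}$ and $\E_k|\tau_k-\tau_k'|\le K/\nu_k$.
Therefore
\begin{gather*}
\E_k(\Delta s)^2\le Ka_k^2h^2,\qquad
|\E_k\Delta s-h|\le h|a_k-1|+Kha_k/\nu_k,\\
\E_k|\Delta W-\sqrt h\,w_k|^2\le2h(a_k-1)^2+Kha_k/\nu_k .
\end{gather*}
Apply \eqref{eq:stop} conditionally if $\dd(s_k)\ge h$, and the second bound in
\eqref{eq:mom} otherwise. This gives
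\[
\E_k\int_{s_k}^{s_{k+1}}\bigl(|v_s-v_{s_k}|^2+|F_s-F_{s_k}|^2\bigr)ds
\le Kh\jb{X_{s_k}}^2(1+a_k)^2\mu_k^2 .
\]
Also $\E_k|\int_{s_k}^{s_{k+1}}F_s\,ds|^2\le K\jb{X_{s_k}}^2a_k^2h^2$ by
\eqref{eq:mom}, and $h\le\mu_k^2$. Inserting these bounds into
$\Delta V=\int F\,ds+\int v\,dW$, we obtain
\begin{equation}\label{eq:cons}
|\E_k\Delta V-hF_{s_k}|\le Kh\mathcal R_k,\qquad
\E_k|\Delta V-\sqrt h\,v_{s_k}w_k|^2\le Kh\mathcal R_k^2 .
\end{equation}
Let $\bar\theta_k$ be the projected triple \eqref{eq:proj} of the sequence
$(V_{s_k})_k$. By \eqref{eq:cons},
\begin{equation}\label{eq:theta}
|\bar\theta_k-\Theta_{s_k}|\le K\mathcal R_k .
\end{equation}

\emph{Step 3: the mean arguments.} The values $F_{s_k}$ and $v_{s_k}$ are taken at
$(s_k,\Theta_{s_k},m_{s_k})$, whereas the defects use
$(t_k,\bar\theta_k,\E\bar\theta_k)$. By \eqref{eq:cons}, \eqref{eq:theta} and
Lipschitz continuity,
\[
\|\psi_k\|+h^{-1/2}\|\gamma_k\|
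\le K\bigl(\|\mathcal R_k\|+\|D_k\|+\|m_{s_k}-m_{t_k}\|+|\E\Theta_{s_k}-\E\Theta_{t_k}|\bigr).
\]
The map $t\mapsto\E V_t$ is Lipschitz, and optional stopping gives
$\E V_{s_k}-\E V_{t_k}=\E\int_{t_k}^{s_k}F_s\,ds$. Hence the $(x,y)$-components of
the last two terms are at most $K\|D_k\|\le K\sqrt h$. Their $z$-components make up
$\mathcal E$, and they are absent if $\Gamma$ does not depend on the mean of $z$.
By \eqref{eq:R} and Lemma~\ref{lem:chain}, $\mathcal I\le K\varepsilon_N^2$ in both
cases.

Lemma~\ref{lem:disc}, \eqref{eq:theta} and \eqref{eq:R} now give
\eqref{eq:coupling}. Since $s_0=0$, $s_j=t_j$ and $j$ is arbitrary,
\eqref{eq:main} follows.
\end{proof}

\section{Buffer-Adjustment Illustration}\label{sec:buffer}
Consider a diffusively scaled version of the scalar buffer model of \cite{ZMT},
with convex penalties in place of the quadratic state cost. The adjustment $\pi_k$
is square integrable and $\mathcal F_{k-1}$-measurable, $x_0$ is given, and
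\[
x_{k+1}=x_k+h(Ax_k+B\pi_k+\bar B\E\pi_k+b_0)+\sqrt h\,(C\pi_k+\bar C\E\pi_k+\sigma_0)w_k,
\]
with constant real coefficients. The cost is
\[
\mathcal J(\pi)=\E\Bigl[h\sum_{k<N}\bigl(U(x_k)+\bar U(\E x_k)+\tfrac12\pi_k^2\bigr)
+U(x_N)+\bar U(\E x_N)\Bigr].
\]
The functions $U$ and $\bar U$ are convex with Lipschitz derivatives. For example,
$U(x)=(x^-)^2$ penalizes shortage only.

\begin{corollary}
Under Assumption~\ref{ass:w} there is a unique optimal control. There is a process
$X$, depending on neither $N$ nor the innovation law, such that the optimal buffer
satisfies
\[
\max_k\mathcal W_2(x_k,X_{t_k})\le K\sqrt{\log^3N/N}.
\]
If $\bar C=0$ and $\bar BC=0$, the bound is $K\sqrt{\log N/N}$. Here $K$ depends
only on $p$, $M$ and the model data.
\end{corollary}

\begin{proof}
In \eqref{eq:disc}, take $\Lambda=x_0$, $\Phi=U'(x)+\bar U'(\E x)$ and
$f=-Ay-U'(x)-\bar U'(\E x)$. Obtain $b$ and $\sigma$ from the state equation by
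substituting
\[
\pi=-(By+Cz+\bar B\E y+\bar C\E z).
\]
Convexity gives $Q_\Phi\ge0$ and $Q_\Gamma\ge\|\wh\pi\|^2$, so Case A holds. Let
$\pi$ be the control given by the solution. For a perturbation $\wh\pi$ with state
difference $\wh x$,
\[
\E[\wh x_{k+1}y_{k+1}-\wh x_ky_k]=-h\,\E\bigl[(U'(x_k)+\bar U'(\E x_k))\wh x_k+\pi_k\wh\pi_k\bigr].
\]
Summation and convexity give
$\mathcal J(\pi+\wh\pi)-\mathcal J(\pi)\ge\frac h2\sum_k\|\wh\pi_k\|^2$. Thus $\pi$
is the unique optimizer, and Theorem~\ref{thm:main} applies. If
$\bar C=\bar BC=0$, the coefficients do not involve $\E z$.
\end{proof}

By the triangle inequality, the law of the optimal buffer computed on a Rademacher
tree approximates, at the same rate, its law under every innovation model
satisfying Assumption~\ref{ass:w}.

\section{Scope and Limitations}\label{sec:scope}
\emph{Scalar noise.} As in \cite{ZMT}, the state has any dimension but the noise is
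scalar. This is used in the binary step and in the embedding. No claim is made for
vector innovations.

\emph{Hypotheses beyond solvability.} The theory of \cite{ZMT} allows random
coefficients, arbitrary dependence on time, and second moments only. Here the
coefficients are deterministic and Lipschitz in time, and $p>4$. Full-law
interactions and common noise are not treated.

\emph{Optimality.} Proposition~\ref{prop:lower} concerns the worst case over the
class. Its terminal function depends on $N$, and its innovations are dependent.
Particular laws or smoother data can give better rates, as in
\cite{BGGL,Tanaka,XZhang}. When the coefficients involve $\E Z$, a factor $\log N$
separates our upper and lower bounds. We do not know whether it can be removed.

\emph{Approximation error only.} The theorem bounds the error of a scenario-tree
model. It does not bound the cost of solving that model.

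\section{Conclusion}
Under Assumptions~\ref{ass:w}--\ref{ass:dm}, the two conditional moments that make
a mean-field FBS$\Delta$E solvable also determine the law of its state, up to an
error $N^{-1/2}$ times a power of $\log N$. Without dependence on $\E Z$, the exact
worst-case order is $\sqrt{\log N/N}$. The regularity needed for this conclusion
follows from stability and transversality, applied to time changes and to binary
steps.

\appendix
\section{Proof of the lower bound}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
All constants here are absolute. Put $\lambda_l=10^l$, and let $J$ be the largest
integer with $4\lambda_J^2\le N$. Then $J$ is comparable to $\log N$. For $i\ge0$,
let
\[
H_i(x)=\sum_{l=1}^J\lambda_l\exp\bigl(-i/(2\lambda_l^2)\bigr)\sin(x/\lambda_l).
\]
If $\mathcal N$ is standard normal, then $H_{i+1}(x)=\E H_i(x+\mathcal N)$. Let
$\xi_k$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$
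otherwise. Their first three moments are $0$, $1$ and $3/2$. With
$\operatorname{sgn}0=1$, define
\[
S_k=\sum_{i<k}w_i,\qquad w_k=\xi_k\operatorname{sgn}H'''_{N-k-1}(S_k).
\]

\emph{Step 1: each scale contributes.} Take $\mathcal N$ independent of the
$\xi_k$. Since $H_N(0)=0$ and $\sum_i\sup|H_i^{(4)}|\le K$, telescoping and Taylor
expansion give
\[
\E H_0(S_N)=\sum_k\E\bigl[H_{N-k-1}(S_k+w_k)-H_{N-k-1}(S_k+\mathcal N)\bigr]
\ge\frac14\sum_k\E|H'''_{N-k-1}(S_k)|-K .
\]
If $\lambda_l^2\le i<2\lambda_l^2$, bounding the other frequencies gives
\[
|H_i'''(x)|\ge\lambda_l^{-2}\bigl(\exp(-1)\,|\cos(x/\lambda_l)|-0.02\bigr).
\]
The corresponding index $k=N-i-1$ is at least $2\lambda_l^2$. The same telescoping
for $\cos(2x/\lambda_l)$, with a third-order remainder, gives
\[
|\E\cos(2S_k/\lambda_l)|\le\exp(-2k/\lambda_l^2)+K/\lambda_l\le\tfrac12
\]
once $l$ exceeds an absolute constant. For these $l$,
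$\E|\cos(S_k/\lambda_l)|\ge\E\cos^2(S_k/\lambda_l)\ge\frac14$. Hence
$\E H_0(S_N)\ge cJ$ for large $N$.

\emph{Step 2: passage to a Lipschitz test function.} Couple $S=S_N$ monotonically
with a centered normal variable $S'$ of variance $N$. This coupling is optimal for
every $\mathcal W_r$, $r\ge1$. Let $\mathcal M$ be the maximal function of
$H_0'=\sum_l\cos(\cdot/\lambda_l)$. Since $\E H_0(S')=0$,
\[
cJ\le\E[H_0(S)-H_0(S')]\le2\|S-S'\|_{4/3}\|\mathcal M(S')\|_4 .
\]
The lacunary sum $H_0'$ has normalized $L^4$ norm at most $K\sqrt J$ over its
period $2\pi\lambda_J$. Modulo this period, the law of $S'$ is bounded by $K$ times
the uniform law. The maximal theorem gives $\|\mathcal M(S')\|_4\le K\sqrt J$, so
$\|S-S'\|_{4/3}\ge c\sqrt J$.

Theorem~\ref{thm:main}, applied to $x_N=S/\sqrt N$, gives
$\|S-S'\|_2\le K\sqrt J$. From
$\|\cdot\|_{4/3}^2\le\|\cdot\|_1\|\cdot\|_2$ we get $\|S-S'\|_1\ge c\sqrt J$. Thus
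$\mathcal W_1(x_N,W_1)\ge c\sqrt{\log N/N}$. Kantorovich duality provides a
$1$-Lipschitz $\Phi_0$ with $\Phi_0(0)=0$ and
$\E\Phi_0(x_N)-\E\Phi_0(W_1)\ge c\sqrt{\log N/N}$. Take $\Phi(x)=x+\Phi_0(x)$.
Since $y_0=\E\Phi(x_N)$, $Y_0=\E\Phi(W_1)$ and $\E x_N=\E W_1=0$, the proposition
follows.
\end{proof}

\end{document}
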